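\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\CD}{\mathcal{D}}
\newcommand{\CP}{\mathcal{P}}
\newcommand{\CB}{\mathcal{B}}
\newcommand{\CI}{\mathcal{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bx}{\bar x}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\mcost}{mcost}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\lev}{lev}
\newcommand{\para}[1]{\smallskip\noindent{\bf #1.}}

\title{Fair Clustering with Guaranteed Representation:\\
Constant-Factor Fairlets for Matroid Spanning Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider clustering problems in which every cluster must span a given matroid on the points. Examples are a minimum count for each of any number of disjoint or nested groups, a minimum number of distinct groups, and a list of seats to be filled by distinct qualified members. These are requirements on counts; bounds on the fraction of a group are not covered.

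For every such constraint we give deterministic polynomial-time constant-factor approximations for fairlet decomposition with median cost, for metric $k$-median and $k$-means, and for correlation clustering on complete unweighted graphs. The constraints are met exactly. The factors do not depend on the number of groups, the required counts, or the size of the fairlets.

The results do not extend to two matroids. If every point has two attributes and every cluster must contain all values of both, these problems are NP-hard to approximate within $n^{1-\gamma}$ for every fixed $\gamma>0$.
\end{abstract}

\section{Introduction}

Chierichetti et al.~\cite{CKLV} proposed to solve fair clustering problems in two steps: split the data into fair sets, called \emph{fairlets}, and then cluster the fairlets. The second step preserves fairness, so the output satisfies the constraints exactly. The difficulty lies in finding a cheap fairlet decomposition.

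Ahmadian, Epasto, Kumar, and Mahdian~\cite{AEKM} carried this method over to correlation clustering. They stated their reduction for any family of feasible clusters that is closed under unions, and showed that it suffices to approximate fairlet decomposition with median cost in a metric space. Two things limit this general reduction. Its loss grows with the size of the fairlets. It also needs an algorithm for the median problem, about which, as they observe, little was known. They supply one in two cases, and obtain the ratio $256$ when no color may hold a majority and $O(C^2)$ when $C$ colors must appear equally often. This leaves a basic question. For which union-closed constraints can the two problems be approximated within an absolute constant?

We answer it positively for all constraints of the form ``every cluster contains a base of the matroid $M$.'' The simplest example with groups asks that every cluster have at least $\ell_c$ members of each color $c$. Section~\ref{sec:model} lists others. Our main result is a constant-factor approximation for fairlet decomposition under any such constraint, in any metric, and for any fixed integer power of the distances. It yields constant factors for $k$-median and $k$-means. We also give a reduction from correlation clustering whose loss is independent of the fairlet size.

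The natural linear relaxation has an unbounded integrality gap. After standard filtering, each remaining center is almost fully open and lacks a small part of a base. The missing points have to come from centers that we close, and different centers lack different kinds of points. We use matroid intersection duality to identify one set of scarce points, and from it a single valid inequality. If the fractional solution violates the inequality, we have a cutting plane. Otherwise the missing points can be supplied cheaply by closing a few centers and exchanging elements between bases.

We also show that the matroid assumption matters. The intersection of two spanning constraints is still closed under unions, but already for two partition matroids it admits no $n^{1-\gamma}$-approximation unless $\mathrm{P}=\mathrm{NP}$.

Our constraints are different from the proportional ones treated in~\cite{AEKM}, and we do not improve the ratios for those. Our constants are large and the algorithm uses the ellipsoid method, so the contribution is theoretical.

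\para{Related work}
Three lines of work are closest to ours.

\noindent{\it Fair clustering.}
For bounds on the fraction of each color, constant factors are known with an additive violation~\cite{BCFN,Bercea}, and tree embeddings have been used for pairwise balance~\cite{Vakilian}. Fair correlation clustering was studied further in~\cite{AGSS,AN,CCDN}. Chakraborty et al.~\cite{CCDN} obtain $O(C^{3.81})$ for exact proportions by repairing an unconstrained clustering, and our reduction begins in the same way. R\"osner and Schmidt~\cite{RS} studied per-color minimum counts under the name \emph{strong privacy} and gave a constant factor for $k$-center. We know of no earlier polynomial-time algorithm for $k$-median, $k$-means, or correlation clustering that meets such counts exactly with a constant ratio independent of the number of colors. The matroid median problem~\cite{KKNSS} is different, since its matroid restricts the set of centers.

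\noindent{\it Lower-bounded clustering.}
A uniform matroid imposes a minimum cluster size. For facility location with this constraint, Svitkina~\cite{Svitkina} gave the first constant factor; see also~\cite{AS,Li}. We take from her work the view of closed centers as suppliers of points. Arutyunova and Schmidt~\cite{ArS} treat $k$-median, and treat $k$-means with relaxed constraints. Our theorem covers $k$-means with the size bound met exactly.

\noindent{\it Rounding techniques.}
Our filtering step is that of Charikar et al.~\cite{CGTS}, and the greedy pairing of centers is from Charikar and Li~\cite{CL}. The closest technical precedent is the algorithm of An, Singh, and Svensson~\cite{ASS} for capacitated facility location. From it we borrow the round-or-cut scheme and the idea of computing a maximum partial assignment within twice the fractional one. Passing load along a tree is familiar from capacitated $k$-center~\cite{KS}. What we add is the inequality for matroids (Lemma~\ref{lem:cut}) and the repair along routes of bounded load (Lemmas~\ref{lem:routes} and~\ref{lem:repair}).

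\section{Problem Statement}\label{sec:model}

\para{Representation constraints}
Let $V$ be a set of $n$ points and let $M$ be a matroid on $V$, given by an independence oracle. Its rank function is $\rk$ and its rank is $t=\rk(V)\ge1$. A set $P\subseteq V$ is \emph{feasible} if it is spanning, that is, if $\rk(P)=t$. Supersets of feasible sets are feasible, so this family is composable in the sense of~\cite{AEKM}. A partition of $V$ is feasible if all its parts are. Each of the following requirements has this form, provided that $V$ itself satisfies it.
\begin{itemize}
\item $P$ has at least $\ell_c$ points of each color $c$ (a partition matroid).
\item $P$ has points of at least $\ell$ distinct colors (a truncated partition matroid).
\item $|P\cap A|\ge \ell_A$ for each group $A$ of a laminar family, which may include $V$ (the dual of a laminar matroid).
\item Distinct members of $P$ can fill a given list of seats, each with its own set of qualified points (a transversal matroid).
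\item The feature vectors of $P$ span the same space as those of $V$ (a linear matroid).
\end{itemize}

\para{Metric objectives}
Let $d$ be a rational metric, in which distinct points may be at distance zero, and let $p$ be a fixed positive integer. A \emph{fairlet decomposition} is a feasible partition $\CP$ of $V$. Its cost is
\[
\mcost_p(\CP)=\sum_{P\in\CP}\ \min_{j\in V}\ \sum_{v\in P}d(v,j)^p .
\]
The case $p=1$ is the median cost. Allowing centers anywhere in a larger metric space, as in~\cite{AEKM}, changes the cost by a factor of at most $2^p$: replace each center by the nearest point of its part. In \emph{$k$-clustering} there are at most $k$ parts, and their centers come from a given finite set of candidates. The cases $p=1$ and $p=2$ are $k$-median and $k$-means.

\para{Correlation clustering}
Here $G$ is a complete graph on $V$ whose edges are labeled positive or negative. The cost $\cost(G,\CC)$ of a partition $\CC$ counts the negative edges inside clusters and the positive edges between clusters~\cite{BBC}. We seek a feasible partition of minimum cost. We write $\CC(v)$ for the cluster of $v$, and $\dist(\CC,\CD)$ for the number of pairs that are together in exactly one of $\CC$ and $\CD$.

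\para{Tools}
For a vector $a$ and a set $A$, put $a(A)=\sum_{v\in A}a_v$. We often use $(a+b)^p\le2^{p-1}(a^p+b^p)$ for $a,b\ge0$. Let $\CB$ and $\CI$ be the base polytope and the independence polytope of $M$. Both admit polynomial-time separation. We need three classical facts; see~\cite{Schrijver} for the first two, which are due to Edmonds.
\begin{itemize}
\item[(F1)] The intersection of two matroid independence polytopes is integral. A cheapest common independent set of a given size can be found in polynomial time.
\item[(F2)] For two polymatroids on a set $E$ with rank functions $g_1,g_2$, the maximum of $h(E)$ over their common points $h$ equals $\min_{N\subseteq E}\,(g_1(N)+g_2(E\setminus N))$. A minimizer can be found in polynomial time.
\item[(F3)] If $I$ and $I'$ are common independent sets of two matroids, then some common independent set spans $I$ in the first matroid and spans $I'$ in the second~\cite{KL}.
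\end{itemize}

\section{Overview of Results}\label{sec:overview}

Our main theorem is proved in Section~\ref{sec:decomposition}. In this section we derive its consequences.

\begin{thm}\label{thm:main}
For every fixed positive integer $p$ there is a deterministic polynomial-time algorithm that, given a metric and a matroid on $V$, finds a partition of $V$ into spanning sets whose $\mcost_p$ is at most $\kappa_p$ times the minimum. The factor $\kappa_p=2^{O(p)}$ depends only on $p$, and one may take $\kappa_1=10^5$.
\end{thm}

\para{From fairlets to $k$ clusters}
This step is standard~\cite{CKLV,ArS}.

\begin{thm}\label{thm:k}
For every fixed positive integer $p$, metric $k$-clustering in which every cluster must span a given matroid has a deterministic polynomial-time approximation whose ratio depends only on $p$.
\end{thm}
\begin{proof}
The cheapest fairlet decomposition costs at most $2^p$ times the constrained $k$-clustering optimum. Compute a decomposition by Theorem~\ref{thm:main}. Compute also a set $A$ of at most $k$ centers that solves the unconstrained problem within a factor depending only on $p$~\cite{GT}. Send each fairlet, with center $i$, to the center $a\in A$ nearest to $i$. The resulting nonempty clusters are feasible. Each point $v$ of the fairlet satisfies $d(v,a)\le 2d(v,i)+d(v,A)$. Take $p$th powers and sum.
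\end{proof}

\para{From fairlets to correlation clustering}
Let $\CD$ be an unconstrained clustering. If we regard $\CD$ as a signed graph, the Hamming metric of~\cite{AEKM} puts points of different clusters $D,D'$ at distance $|D|+|D'|$. Median cost in this metric misses the cost of collecting many unrelated points in one cluster. We correct this with two parameters, a scale $L$ and a number $q$ of spare clusters.

The instance $H(q,L)$ lives on the leaves of a star. Each $D\in\CD$ is placed at its own leaf, at distance $\ell(D)=\max(|D|,L)$ from the middle of the star. There are $q$ further \emph{spare} leaves at distance $L$ from the middle. Each of them holds $24\kappa_1n^2$ new points, which are loops of the matroid. The next two lemmas are proved in Appendix~\ref{app:cc}.

\begin{lemma}\label{lem:cc1}
Let $\CC^*$ be a feasible clustering with $\Delta=\dist(\CD,\CC^*)\ge1$. There are integers $0\le q\le n$ and $1\le L\le n$ such that $\Delta\le(q+1)L^2$, either $q=0$ or $t\le2L$, and $H(q,L)$ has a fairlet decomposition of median cost at most $24\Delta$.
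\end{lemma}

\begin{lemma}\label{lem:cc2}
For these $q$ and $L$, any fairlet decomposition of $H(q,L)$ of median cost at most $24\kappa_1\Delta$ can be turned into a feasible clustering $\CC$ of $V$ with $\dist(\CD,\CC)=O(\Delta)$. The conversion takes polynomial time and does not need $\Delta$.
\end{lemma}

\begin{thm}\label{thm:cc}
Correlation clustering on complete unweighted graphs, in which every cluster must span a given matroid, has a deterministic polynomial-time approximation with an absolute constant ratio.
\end{thm}
\begin{proof}
Let $\CD$ be a $4$-approximate unconstrained clustering~\cite{CGW}, and return it if it is feasible. Otherwise let $\CC^*$ be an optimal feasible clustering. Then
\[
1\le\Delta=\dist(\CD,\CC^*)\le\cost(G,\CD)+\cost(G,\CC^*)\le5\cost(G,\CC^*).
\]
For every pair $(q,L)$, run Theorem~\ref{thm:main} on $H(q,L)$ and apply the conversion of Lemma~\ref{lem:cc2}, discarding runs in which it fails. Return the cheapest feasible result. For the pair of Lemma~\ref{lem:cc1} we get $\cost(G,\CC)\le\cost(G,\CD)+\dist(\CD,\CC)=O(\cost(G,\CC^*))$.
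\end{proof}

\section{Fairlet Decomposition}\label{sec:decomposition}

Fix a budget $B\ge0$. For $j,v\in V$, the variable $y_j$ says that $j$ is a center, $z_{vj}$ says that $v$ is assigned to $j$, and $x_{jv}$ says that $v$ belongs to the base chosen for $j$. With $x_j=(x_{jv})_{v\in V}$, the relaxation is
\begin{equation}\label{eq:lp}
\sum_j z_{vj}=1,\qquad 0\le x_{jv}\le z_{vj}\le y_j\le1,\qquad x_j\in y_j\CB,\qquad \sum_{v,j}z_{vj}\,d(v,j)^p\le B.
\end{equation}
Fairlets with the same center can be merged. So \eqref{eq:lp} has a $0/1$ solution whenever $B$ is at least the optimum.

The relaxation alone is too weak. Take two locations at distance $1$ with $t-1$ points each, and the uniform matroid of rank $t\ge2$. The optimum is $t-1$, but opening one center at each location to the extent $1-1/t$ costs less than $2$.

Fix a rational solution $(x,y,z)$ of \eqref{eq:lp}, which we call the \emph{current point}. We will either round it at cost $2^{O(p)}B$ or separate it from all $0/1$ solutions. Set
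\[
\eps=\frac1{60p},\qquad \Lambda=\frac{2^{p+1}}{\eps},\qquad B_1=2^{p-1}(2^p+\Lambda)B,\qquad B_2=3\cdot2^{p-1}B_1 .
\]

\subsection{Reduction to almost open sites}\label{sec:sites}

Let $C_v=\sum_jz_{vj}d(v,j)^p$, and scan the points by nondecreasing $C_v$. If some existing site $i$ has $d(v,i)^p\le\Lambda C_v$, set $s(v)=i$. Otherwise make $v$ a new \emph{site} and set $s(v)=v$. Let $S$ be the set of sites. Then $C_{s(v)}\le C_v$ for all $v$, and
\begin{equation}\label{eq:filter}
\sum_vd(v,s(v))^p\le\Lambda B,\qquad d(i,i')^p>\Lambda\max(C_i,C_{i'})\quad\text{for distinct }i,i'\in S.
\end{equation}
If $|S|=1$, the decomposition $\{V\}$ costs at most $\Lambda B$. So assume $|S|\ge2$.

For $i\in S$, let $r_i>0$ be the distance to the nearest other site, and put $f_i=|s^{-1}(i)|\,r_i^p$. We regard $f_i$ as the price of closing $i$. Partition $V$ into cells $U_i$ by sending each point to a nearest site. Define
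\begin{equation}\label{eq:project}
\delta_i=1-\sum_{j\in U_i}z_{ij},\qquad \bx_{iv}=\sum_{j\in U_i}x_{jv}.
\end{equation}
For any other solution $(x^*,y^*,z^*)$ of \eqref{eq:lp}, define $\delta^*$ and $\bx^*$ by the same formulas, with the same sites and cells. For a vector $h$ indexed by $S\times V$, put $c(h)=\sum_{i,v}h_{iv}d(v,i)^p$.

\begin{lemma}\label{lem:sites}
We have $0\le\delta_i\le\eps/2$ and $\sum_i\delta_if_i\le2^pB$. Each $\bx_i$ dominates a point of $(1-\delta_i)\CB$. Moreover, every solution of \eqref{eq:lp}, including the current point, satisfies $\sum_i\bx^*_{iv}\le1$ for all $v$, and $c(\bx^*)\le B_1$.
\end{lemma}
\begin{proof}
Every $j\notin U_i$ has $d(i,j)\ge r_i/2$, so $\delta_ir_i^p\le2^pC_i$. By \eqref{eq:filter} this gives $\delta_i\le2^p/\Lambda=\eps/2$. It also gives $\sum_i\delta_if_i\le2^p\sum_vC_{s(v)}\le2^pB$. Next, $\bx_i\in y(U_i)\CB$ by convexity, and $y(U_i)\ge1-\delta_i$. Finally, for $j\in U_i$ and any $v$,
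\[
d(v,i)\le d(v,j)+d(j,s(v))\le2d(v,j)+d(v,s(v)).
\]
The last two claims now follow from $x^*_{jv}\le z^*_{vj}$, \eqref{eq:lp}, and \eqref{eq:filter}.
\end{proof}

\subsection{A cutting plane}\label{sec:cut}

We first try to give every site a full base while using each pair $(i,v)$ at most twice as much as $\bx$ does. Let $h$ maximize $\sum_{i,v}h_{iv}$ subject to
\begin{equation}\label{eq:h}
h_i\in(1-\delta_i)\CB+\delta_i\CI,\qquad h_{iv}\le2\bx_{iv},\qquad\sum_ih_{iv}\le1 .
\end{equation}
This linear program is feasible by Lemma~\ref{lem:sites}, and it can be solved in polynomial time. We have $c(h)\le2B_1$. Let $m_i=t-h_i(V)\ge0$ be the amount that site $i$ still misses. The next lemma identifies a set $X$ of scarce points that accounts for all of these shortages.

\begin{lemma}\label{lem:dual}
In polynomial time one can find $X\subseteq V$ and partitions $V\setminus X=N_i\cup K_i$, one for each $i\in S$, such that $\sum_ih_{iv}=1$ for all $v\in X$ and
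\[
t-\rk(N_i)=h_i(X)+e_i\quad\text{for all }i\in S,\qquad\text{where } e_i=m_i+2\bx_i(K_i).
\]
\end{lemma}
\begin{proof}
We first show that the optimum of \eqref{eq:h} is unchanged if its first constraint is weakened to $h_i\in\CI$. Choose rational points $u_i\le\bx_i$ in $(1-\delta_i)\CB$. Choose a positive integer $Q$ such that all $Q\delta_i$ and $Q\bx_{iv}$ are integers and each $Qu_i$ is a sum of $(1-\delta_i)Q$ indicator vectors of bases. The number $Q$ is used only in the analysis.

Consider two matroids on $S\times[Q]\times V$. The first is the direct sum of one copy of $M$ for each pair in $S\times[Q]$. The second is laminar. It allows at most $2Q\bx_{iv}$ elements of the form $(i,\cdot,v)$ and at most $Q$ of the form $(\cdot,\cdot,v)$. The chosen bases form a common independent set $I$. Apply (F3) to $I$ and a maximum common independent set. The result is a maximum common independent set $I''$ that contains a base in at least $(1-\delta_i)Q$ of the copies at each site $i$. Averaging over the copies gives a solution of \eqref{eq:h} of value $|I''|/Q$. Conversely, repeating a solution of the weakened program in all $Q$ copies gives a point of both matroid polytopes. By (F1), that solution has value at most $|I''|/Q$. So the two optima agree.

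The weakened program is an intersection of two polymatroids on $S\times V$. By (F2) we can find sets $N_i\subseteq V$ that minimize
\[
\sum_i\rk(N_i)+\sum_v\min\Bigl(1,\sum_{i:\,v\notin N_i}2\bx_{iv}\Bigr),
\]
and the minimum equals $\sum_{i,v}h_{iv}$. Let $X$ be the set of points whose term in the second sum equals $1$. Deleting $X$ from every $N_i$ does not increase the expression, so we may assume $N_i\cap X=\emptyset$. With $K_i=V\setminus(X\cup N_i)$ we obtain
\[
\sum_ih_i(N_i)+\sum_{v\in X}\sum_ih_{iv}+\sum_ih_i(K_i)=\sum_i\rk(N_i)+|X|+\sum_i2\bx_i(K_i).
\]
Each term on the left is at most the corresponding term on the right, so all of them are tight. Substituting into $t=m_i+h_i(N_i)+h_i(X)+h_i(K_i)$ completes the proof.
\end{proof}

Let $\rho$ be the shortest-path metric of the complete graph on $S$ with edge lengths $d(i,i')^p$. For $p=1$ it equals $d$. If $\delta(S)\ge\eps$, let $R_i$ be the least radius for which the closed $\rho$-ball around $i$ has $\delta$-mass at least $\eps$. Let $O_i=\{j\in S:\rho(i,j)<R_i\}$. Then $R_i>0$, $\delta(O_i)<\eps$, and $|R_i-R_j|\le\rho(i,j)$.

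\begin{lemma}\label{lem:cut}
Every $0/1$ solution $(x^*,y^*,z^*)$ of \eqref{eq:lp} satisfies
\begin{equation}\label{eq:cut0}
\sum_i\bigl[e_i\,(1-\delta^*(S))-\bx_i^*(K_i)\bigr]\le0 .
\end{equation}
If $\delta(S)\ge\eps$, it also satisfies
\begin{equation}\label{eq:cut1}
\sum_iR_i\bigl[e_i\,(1-\delta^*(O_i))-\bx_i^*(K_i)\bigr]\le B_2 .
\end{equation}
\end{lemma}
\begin{proof}
The vector $\delta^*$ is the indicator of a set $Z\subseteq S$. If $i\notin Z$, then $U_i$ contains a center of the $0/1$ solution, so $\bx^*_i$ dominates the indicator of a base. At most $\rk(N_i)$ elements of that base lie in $N_i$. By Lemma~\ref{lem:dual},
\[
\bx^*_i(X)+\bx_i^*(K_i)\ge h_i(X)+e_i\qquad\text{for }i\notin Z.
\]
Hence every function $g:S\to\mathbb{R}_{\ge0}$ that vanishes on $Z$ satisfies
\begin{equation}\label{eq:test}
\sum_ig_ie_i-\sum_ig_i\,\bx_i^*(K_i)\le\sum_{v\in X}\sum_ig_i\,(\bx^*_{iv}-h_{iv}).
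\end{equation}

If $Z\neq\emptyset$, every term of \eqref{eq:cut0} is nonpositive. If $Z=\emptyset$, take $g\equiv1$. The right side of \eqref{eq:test} is then nonpositive, because $\sum_i\bx^*_{iv}\le1=\sum_ih_{iv}$ for $v\in X$. This proves \eqref{eq:cut0}.

For \eqref{eq:cut1}, take $g_i=\min(R_i,\rho(i,Z))$, where $\rho(i,\emptyset)=\infty$. Then $R_i(1-\delta^*(O_i))\le g_i\le R_i$, so the left side of \eqref{eq:cut1} is at most that of \eqref{eq:test}. Also $g_j-g_i\le\rho(i,j)\le d(i,j)^p$. Fix $v\in X$. If $v$ lies in no base of the $0/1$ solution, its term in \eqref{eq:test} is nonpositive. Otherwise $\bx^*_{jv}=1$ for exactly one site $j$, and the term equals
\[
\sum_ih_{iv}(g_j-g_i)\le2^{p-1}\Bigl(d(v,j)^p+\sum_ih_{iv}\,d(v,i)^p\Bigr).
\]
The sum over $v\in X$ is at most $2^{p-1}(c(\bx^*)+c(h))\le B_2$.
\end{proof}

The numbers $e_i,R_i$ and the sets $U_i,K_i,O_i$ are fixed by the current point. So, by \eqref{eq:project}, both inequalities are linear in $(x^*,z^*)$. If the current point violates one of them, we have the desired cutting plane.

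Suppose that it violates neither. Since $\bx_i(K_i)\le e_i/2$ and $\eps\le1/4$, we have $e_i(1-\eps)-\bx_i(K_i)\ge m_i/4$. Therefore
\begin{equation}\label{eq:passed}
m_i=0\text{ for all }i\quad\text{if }\delta(S)<\eps,\qquad\qquad\sum_iR_im_i\le4B_2\quad\text{if }\delta(S)\ge\eps .
\end{equation}

\subsection{Closing sites and repairing bases}\label{sec:repair}

Assume that \eqref{eq:passed} holds and that $\delta(S)\ge\eps$. We can then afford to bring each point missing at $i$ over a $\rho$-distance proportional to $R_i$. For $p>1$ a direct move may be too expensive, so the shortage is handed on from site to site. A \emph{route} from $i$ is a sequence of distinct sites $i=i_0,i_1,\dots,i_b$. It \emph{visits} $i_1,\dots,i_b$, and its length is $\sum_{a=1}^bd(i_{a-1},i_a)^p$. The following lemma does not involve the matroid. It is proved in Appendix~\ref{app:routes}.

\begin{lemma}\label{lem:routes}
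If $\delta(S)\ge\eps$, one can find in polynomial time a set $T\subseteq S$ with the following properties.
\begin{itemize}
\item[(a)] $f(T)\le\Lambda B$, and every $i\in T$ has a site of $S\setminus T$ within distance $2r_i$.
\item[(b)] Each $i\in S\setminus T$ has a probability distribution over routes from $i$ that end in $T$ and have length at most $16p\,3^{p-1}R_i$. These distributions satisfy
\[
\sum_{i\in S\setminus T}\delta_i\Pr[\text{the route from $i$ visits $j$}]\le\tfrac12\qquad\text{for every }j\in S.
\]
\end{itemize}
\end{lemma}

If instead $\delta(S)<\eps$, we put $T=\emptyset$.

\begin{lemma}\label{lem:repair}
If \eqref{eq:passed} holds, one can find in polynomial time disjoint bases $J_i$, for $i\in S\setminus T$, with
\[
\sum_{i\in S\setminus T}\sum_{v\in J_i}d(v,i)^p\le2^{p-1}\bigl(2B_1+64p\,3^{p-1}B_2\bigr).
\]
\end{lemma}
\begin{proof}
Families of disjoint bases are the common independent sets of size $t|S\setminus T|$ of two matroids on $(S\setminus T)\times V$. One is a direct sum of copies of $M$, and the other is the partition matroid that allows each point once. By (F1), it suffices to exhibit vectors $h'_i\in\CB$, for $i\notin T$, that have $\sum_ih'_{iv}\le1$ and the stated cost. If $\delta(S)<\eps$, then $h$ itself qualifies by \eqref{eq:passed}.

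Otherwise, use \eqref{eq:h} to represent $h_i$ by a finite weighted family of sets held at site $i$. The family consists of bases of total weight $1-\delta_i$ and independent sets, called \emph{partial}, of total weight $\delta_i$. The weighted sum of $t-|I|$ over the partial sets $I$ is $m_i$. We may split any set into identical sets of smaller weights.

Take a partial set of weight $\omega$ at a site $i\notin T$, and a route from $i$ of probability $\pi$. Split off a copy of the set of weight $\omega\pi$, and reserve for it bases of total weight $\omega\pi$ at every site that the route visits. By Lemma~\ref{lem:routes}(b) and $1-\delta_j\ge1/2$, we can do this for all such sets and routes without reserving any weight twice. After further splitting we have finitely many chains $I,J_1,\dots,J_b$. Here $I$ is a partial set at $i_0$, each $J_a$ is a base at $i_a$, and all sets of one chain have the same weight.

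Process a chain as follows, with $g=t-|I|$. Extend $I$ to a base by $g$ elements of $J_1$, and delete these from $J_1$. Extend the rest of $J_1$ to a base by $g$ elements of $J_2$, and continue in this way. At the end only $J_b$ can be incomplete, and it is held at a site of $T$.

Every site outside $T$ now holds bases of total weight $1$, and these define $h'$. The total weight with which each point is used has not increased. An occurrence of a point $v$ moves at most once, say from $i_a$ to $i_{a-1}$, and its cost becomes at most $2^{p-1}(d(v,i_a)^p+d(i_{a-1},i_a)^p)$. Exactly $g$ elements cross each hop of a chain. Hence
\[
c(h')\le2^{p-1}\Bigl(c(h)+16p\,3^{p-1}\sum_im_iR_i\Bigr),
\]
and \eqref{eq:passed} gives the bound.
\end{proof}

\subsection{The algorithm}

\begin{algorithm}[h]
\caption{Round or separate a solution $(x,y,z)$ of \eqref{eq:lp}}\label{alg:main}
\begin{algorithmic}[1]
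\State Compute the sites $S$. If $|S|=1$, return $\{V\}$.
\State Compute $\delta$, $\bx$, an optimal solution $h$ of \eqref{eq:h}, and the sets of Lemma~\ref{lem:dual}.
\State If $(x,y,z)$ violates an inequality of Lemma~\ref{lem:cut}, return that inequality.
\State Compute $T$ and cheapest disjoint bases $J_i$ for the sites $i\in S\setminus T$.
\State Start a fairlet with each $J_i$. Add every remaining point to the fairlet of its nearest site in $S\setminus T$, and return the fairlets.
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Algorithm~\ref{alg:main} runs in polynomial time, and every fairlet it returns contains a base. By \eqref{eq:filter} and Lemma~\ref{lem:routes}(a), the points added in line 5 cost at most $2^{p-1}(\Lambda B+2^pf(T))\le2^{p-1}(1+2^p)\Lambda B$. With Lemma~\ref{lem:repair}, the total cost is $2^{O(p)}B$. For $p=1$ it is at most $47668\,B$.

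Let $\Pi_B$ be the convex hull of the $0/1$ solutions of \eqref{eq:lp}. Given a separation oracle for a $0/1$ polytope, the ellipsoid method finds a point of the polytope or proves it empty in oracle-polynomial time~\cite[Section 6.4]{GLS}. Run it on $\Pi_B$. Answer a query by a violated constraint of \eqref{eq:lp} if there is one, and by Algorithm~\ref{alg:main} otherwise. Stop as soon as a decomposition is produced. Until then, every answer is a correct separation by Lemma~\ref{lem:cut}. If the method returns a point of $\Pi_B$, apply Algorithm~\ref{alg:main} to that point, which cannot be separated. So we obtain a decomposition whenever $\Pi_B\ne\emptyset$.

Let $d_{\min}$ and $d_{\max}$ be the least and the largest positive distance. Try $B=0$ and all values $B=2^ad_{\min}^p\le 2n\,d_{\max}^p$ with integer $a\ge0$, and return the cheapest decomposition found. One of these budgets lies between the optimum and twice the optimum.
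\end{proof}

\section{Hardness for Two Attributes}\label{sec:hard}

Suppose that every point has a value for each of two attributes, and call a cluster feasible if it contains every value of both. Each attribute alone gives a partition matroid, and the combined family is closed under supersets.

\begin{thm}\label{thm:hard}
For every fixed $\gamma>0$, fairlet decomposition, $k$-clustering with $k=3$, and correlation clustering under this constraint are NP-hard to approximate within $n^{1-\gamma}$. The number of attribute values is part of the input.
\end{thm}

We use the following notion here and in Appendix~\ref{app:cc}. Given clusterings $\CD$ and $\CC$, let $\mu(v)=\max(|\CD(v)|,|\CC(v)|)$. Call $v$ \emph{settled} if $|\CD(v)\cap\CC(v)|>\mu(v)/2$. The settled points define a partial matching between the clusters of $\CD$ and those of $\CC$. An unsettled point lies in at least $\mu(v)/2$ pairs on which the clusterings disagree. Hence
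\begin{equation}\label{eq:settled}
\sum_{v\text{ unsettled}}\mu(v)\le4\dist(\CD,\CC).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
It is NP-complete to decide whether a partial edge coloring of a $3$-regular bipartite graph extends to a proper $3$-edge-coloring~\cite{Marx}. Take such an instance with $m$ edges, at least one of them precolored, and let $W$ be a large integer.

Replace each precolored edge $ab$ by a chain of $W$ gadgets. Gadget $g$ is a copy of $K_{3,3}$ with one edge $a_gb_g$ removed. The gadgets are joined by the \emph{links} $ab_1,a_1b_2,\dots,a_Wb$. The new graph is again $3$-regular and bipartite. A gadget has three vertices on each side, so a perfect matching contains both of its links or neither. It therefore contains all links of a chain or none. Give the links the color of $ab$, and extend this to a proper $3$-edge-coloring of each gadget.

The points are the edges of the new graph, so $n\le10mW$. The attributes of a point are its two endpoints, so the feasible clusters are the edge covers. Use three locations at mutual distance $1$, one for each color. Put every chain edge at the location of its color, and all other edges at the first location. Each location holds at least $W$ points. Let $\CD$ be the partition by location. For correlation clustering, make a pair positive exactly when it shares a location, so that $\cost(G,\CC)=\dist(\CD,\CC)$.

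If the precoloring extends, the three color classes form a feasible partition in which at most $m$ points leave their location. Its metric cost is at most $m$, and its correlation clustering cost is at most $mn$.

Suppose that it does not extend. A feasible partition has at most three parts, and if it has three, they are perfect matchings. They then induce a proper $3$-edge-coloring of the original graph. So under any bijection between parts and locations, all links of some chain lie in a part that does not correspond to their location.

For the metric objectives, either some location has no center, or the centers give such a bijection. In both cases the cost is at least $W$. For correlation clustering, either some location has no settled point, or the settled points give such a bijection. In both cases at least $W$ points are unsettled, and by \eqref{eq:settled} the cost is at least $W^2/4$. Both gaps are at least $W/(40m^2)$. This exceeds $n^{1-\gamma}$ when $W$ is a sufficiently large fixed power of $m$.
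\end{proof}

\section{Conclusions}

When every cluster must span one matroid, fairlet decomposition, $k$-median, $k$-means, and correlation clustering on complete unweighted graphs all have constant-factor approximations with no violation. With two matroids they are essentially inapproximable. Our rounding uses the fact that extra points never harm a cluster. It therefore does not give a ratio independent of $\alpha$ for median-cost fairlets under the caps $\alpha$ of~\cite{AEKM}. It would also be valuable to find a combinatorial algorithm with a small constant.

\appendix

\section{Deferred Proofs of Section~\ref{sec:overview}}\label{app:cc}

\begin{proof}[Proof of Lemma~\ref{lem:cc1}]
Let $s_1\le s_2\le\cdots$ be the cluster sizes of $\CC^*$. Let $q$ be the largest index with $qs_q^2\le\Delta$, or $q=0$ if there is none. Put $L=\lceil\sqrt{\Delta/(q+1)}\,\rceil$. Then $1\le L\le n$, $\Delta\le(q+1)L^2$, and $s_j\ge L$ for all $j>q$. If $q\ge1$, then
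\[
1\le t\le s_q\le\sqrt{\Delta/q}\le2L,\qquad L\sum_{j\le q}s_j\le2\sqrt{\Delta/q}\cdot q\sqrt{\Delta/q}=2\Delta .
\]

We use the clusters of $\CC^*$ as fairlets, and define $\mu$ and settled points with respect to $\CD$ and $\CC^*$. Center the $q$ smallest clusters at the $q$ spare leaves, and add to each the loops at its leaf. An original point $v$ in these clusters pays at most $2L+|\CD(v)|$. If $v$ is settled, then $|\CD(v)|<2s_q\le4L$. Otherwise $|\CD(v)|\le\mu(v)$. So these clusters cost at most $12\Delta$ plus the sum of $\mu$ over their unsettled points.

Any other cluster $C$ has $|C|\ge L$, so $\ell(\CD(v))\le\mu(v)$ for $v\in C$. If $C$ has settled points, they all lie in one $D\in\CD$, and $\ell(D)\le2|C|$. We center $C$ at the leaf of $D$. Its settled points pay nothing, and each other point $v$ pays at most $3\mu(v)$. If $C$ has no settled points, we center it at a member with the least value of $\ell(\CD(v))$, and each point $v$ pays at most $2\mu(v)$. By \eqref{eq:settled}, the total is at most $12\Delta+3\cdot4\Delta=24\Delta$.
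\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cc2}]
Since $\Delta<n^2$, every spare leaf holds a center, as its loops alone would otherwise exceed the cost bound. Merge fairlets that are centered at the same leaf, and delete the added loops. The parts remain spanning. For a leaf $a$, write $\ell(a)$ for its distance from the middle of the star.

Call $v$ \emph{moved} if its part is centered at a leaf $a(v)$ other than its own. Then
\[
\sum_{v\text{ moved}}\bigl(\ell(\CD(v))+\ell(a(v))\bigr)\le24\kappa_1\Delta .
\]
In particular, the number $\nu$ of moved points is at most $12\kappa_1\Delta/L\le12\kappa_1(q+1)L$.

If $q=0$, let $\CC$ be the current partition. The part at a leaf $a$ has size at most $\ell(a)+\nu=O(\ell(a))$. If $q\ge1$, let each part keep its unmoved points and one of its bases. Distribute all other points as evenly as possible among the $q$ parts at the spare leaves, and let $\CC$ be the result. It is feasible. A part at a spare leaf has size at most $t+\lceil\nu/q\rceil=O(L)$. The part at any other leaf $a$ has size at most $\ell(a)+t\le3\ell(a)$.

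In both cases every moved point has $|\CC(v)|=O(\ell(a(v)))$. Two unmoved points are together in $\CC$ exactly when they are together in $\CD$. Therefore
\[
\dist(\CD,\CC)\le\sum_{v\text{ moved}}\bigl(|\CD(v)|+|\CC(v)|\bigr)=O(\Delta).\qedhere
\]
\end{proof}

\section{Deferred Proofs of Section~\ref{sec:decomposition}}\label{app:routes}

\begin{proof}[Proof of Lemma~\ref{lem:routes}]
Throughout, mass means $\delta$-mass. We use the bound $\sum_{a\ge0}2^{-a/p}\le2p$.

\para{Trees and levels}
Scan the sites by nondecreasing $R_i$. Make $i$ a \emph{root} if no earlier root is within $\rho$-distance $2R_i$. Then every site $i$ has a root within $\rho$-distance $2R_i$, and distinct roots $o,o'$ have $\rho(o,o')>2\max(R_o,R_{o'})$. Take a shortest-path forest from the roots, with edge lengths $d(i,i')^p$. The tree of $o$ contains the closed $\rho$-ball of radius $R_o$ around $o$.

A site $i$ in this tree has depth $\rho(i,o)\le2R_i$, and so $R_o\le3R_i$. Let $\lev(i)$ be the least integer $l\ge0$ with $\rho(i,o)\le2^lR_o$. Then
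\begin{equation}\label{eq:level}
2^{\lev(i)}R_o\le4R_i,
\end{equation}
and level $0$ has mass at least $\eps$.

\para{Blocks and the set $T$}
List the sites of each tree by increasing level, and within a level in the order of a fixed preorder traversal. Cut the list into consecutive \emph{blocks}, ending a block as soon as its mass reaches $\eps$. Such a block is \emph{complete}, and only the last block can be incomplete. Since $\delta_i\le\eps/2$, every block has mass at most $2\eps$, and every complete block has at least two sites. The first block is complete and lies in level $0$.

The two sites of least $f$-value in a complete block $A$ are its \emph{candidates}. Without its cheapest site, $A$ still has mass at least $\eps/2$. So each candidate has $f$-value at most $(2/\eps)\sum_{i\in A}\delta_if_i$.

Build a matching on $S$ by repeatedly pairing the two unmatched sites that are closest under $d$. The candidate pairs form a second matching. The union of two matchings is bipartite. Let $T$ consist of the candidates on one side of a bipartition. Then $T$ has exactly one site from each complete block and at most one site from each greedy pair. By Lemma~\ref{lem:sites}, $f(T)\le(2/\eps)2^pB=\Lambda B$.

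Let $i'$ be a site at distance $r_i$ from $i$. At most one site stays unmatched, so some greedy pair contains $i$ or $i'$. The first such pair has length at most $r_i$. Both of its sites are within distance $2r_i$ of $i$, and one of them is outside $T$. This proves (a).

\para{Routes}
Let $i\notin T$. Its \emph{donor} $\tau(i)$ is the site of $T$ in the preceding block, or in the block of $i$ if that block is the first. Put $l=\lev(i)$. Then $\lev(\tau(i))\le l$, so every site on the tree path from $i$ to $\tau(i)$ has level at most $l$.

Call the site of this path that is nearest to the root its \emph{apex}. Every other site $j$ of the path corresponds to one edge of the path, namely the edge to its parent. Let $\lambda_j$ be the $d$-length of that edge, and put
\[
w_j=2^{-(l-\lev(j))/p}\le1 .
\]
Lay out consecutive half-open intervals of lengths $w_j$ on the real line, in the order of the path. Choose $\theta$ uniformly in $[0,1)$, and select the sites whose intervals meet $\theta+\mathbb{Z}$. Site $j$ is selected with probability $w_j$. The route consists of $i$, the selected sites, and $\tau(i)$, in the order of the path.

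\para{Length}
Consider one hop of the route, and let $E$ be the set of sites that correspond to the tree edges it covers. Those strictly inside the hop have consecutive intervals that miss $\theta+\mathbb{Z}$, so their weights sum to at most $1$. With the two ends of the hop, $w(E)\le3$. By the triangle inequality and H\"older's inequality, the hop contributes at most
\[
\Bigl(\sum_{j\in E}\lambda_j\Bigr)^p\le3^{p-1}\sum_{j\in E}\lambda_j^p\,w_j^{1-p}
\]
to the length of the route. On each of the two branches below the apex, the sum of $\lambda_j^p$ over the sites of level $a$ is at most the depth of the deepest one, which is at most $2^aR_o$. By \eqref{eq:level}, the route has length at most
\[
3^{p-1}\cdot2\sum_{a=0}^{l}2^aR_o\,2^{(l-a)(p-1)/p}
=3^{p-1}\cdot2\cdot2^lR_o\sum_{a=0}^l2^{-(l-a)/p}\le16p\,3^{p-1}R_i .
\]

\para{Load}
Fix a site $j$. It is the donor of at most two blocks, which contribute at most $4\eps$ to the sum in (b).

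If the route from $i$ visits $j\ne\tau(i)$, then $j$ lies on the tree path and is not its apex. So exactly one of $i$ and $\tau(i)$ lies in the subtree of $j$, and $\lev(i)\ge\lev(j)$. Fix a level $l\ge\lev(j)$ and consider the sites $i$ of level $l$ with this property. Level $l$ is an interval of the list, and its sites in the subtree of $j$ form a subinterval. Hence $i$ and $\tau(i)$ lie on opposite sides of one of at most three gaps of the list: the start of level $l$, or one of the two ends of the subinterval. A donor lies in the same block as $i$ or in the preceding one. So each gap separates sites of at most two blocks from their donors.

These sites $i$ therefore have total mass at most $3\cdot2\cdot2\eps=12\eps$. Each of them selects $j$ with probability at most $2^{-(l-\lev(j))/p}$. Summing over $l$, the sum in (b) is at most
\[
4\eps+12\eps\cdot2p\le28p\,\eps<\tfrac12 .\qedhere
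\]
\end{proof}

\end{document}
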